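# Communication and disclosure lower bounds for exact optimisation over cloud-based multi-agent networks

Claude

*Autonomous unpublished manuscript*

**Abstract:** A cloud center and $n$ agents minimise a sum of local objective functions and a coupling function. We ask whether any algorithm can communicate less, or disclose less, than the naive approach in which the agents upload their objectives. The objectives range over finite-dimensional spaces of analytic functions, near a strongly convex instance with inactive constraints. An algorithm must find the exact solution, possibly only in the limit. It may use finitely many private random numbers, and any real messages that are locally Lipschitz in the data and smooth on an open set of full measure. If the space of the cloud center contains those of the agents, we prove that the naive approach transmits the fewest numbers possible. If that space contains all polynomials up to an explicit degree independent of $n$, then on an open dense set of inputs the messages locally determine the whole objective of every agent but at most one. If it contains all quadratics, at most $\max\{1,4(\bar p-1)\}$ agents escape, where $\bar p$ is the largest local dimension. In a fully quadratic example, $1+\lfloor\log_2\bar p\rfloor$ agents do escape.

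**Keywords:** cloud computing; distributed optimisation; communication complexity; privacy; lower bounds.

## 1 Introduction

The subject of this paper is the problem that Xu et al. (2018) pose over a cloud-based multi-agent network,

$$
\begin{aligned}
\min\quad&\sum_{i=1}^n f_i(x_i)+h(x),\\
s.t.\quad&x_i\in\mathcal X_i,\ i=1,\dots,n,\qquad g_j(x)\le0,\ j=1,\dots,m.
\end{aligned}\tag{1}
$$

Agent $i$ owns the function $f_i$ and the variable $x_i\in\mathbb R^{p_i}$. The cloud center owns $h$, which couples the blocks of $x=[x_1;\cdots;x_n]\in\mathbb R^p$, and all traffic passes through it. Robot coordination and resource allocation are typical applications.

The naive approach has the agents upload their objectives, after which the cloud center solves (1) and returns the answer. If the local objectives have $N$ parameters in total, this transmits $N+p$ numbers and discloses every $f_i$. Xu et al. (2018) object to it on both counts. They propose an algorithm based on the alternating direction method of multipliers (ADMM) and a primal-dual first-order (PDFO) method. Each transmits $3p$ numbers per iteration, and the authors list light communication and privacy among the benefits. It is natural to ask how far these two benefits can be taken.

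Lower bounds for real-valued messages begin with Abelson (1980). Luo and Tsitsiklis (1991) prove that two processors cannot find a root of a sum of two univariate polynomials more cheaply than by sending all the coefficients of one of them. Luo and Tsitsiklis (1993) treat matrix inversion under a restriction on the protocol. Other works count bits or rounds (Tsitsiklis and Luo, 1987; Arjevani and Shamir, 2015; Vempala et al., 2020).

On the privacy side, ADMM iterates are known to reveal information about local objectives, which has motivated encrypted variants (Zhang et al., 2019). Nozari et al. (2018) show that adding noise to the messages of an asymptotically stable iteration cannot give differential privacy. Kushilevitz (1992) characterises the functions on finite domains that two parties can compute without revealing more than the value.

This paper bounds both benefits for algorithms that reach the exact solution, finitely or in the limit, with piecewise smooth messages in the sense of Assumption 3. The hard instances are strongly convex, have inactive constraints, and range over finite-dimensional spaces of analytic functions.

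- When the space of the cloud center contains those of the agents, $N+p$ is the exact communication cost (Theorem 1).
- When it contains the polynomials of a sufficiently high degree, the messages on generic inputs locally determine the objectives of all agents but at most one. This holds regardless of how much is transmitted, and the single exception can occur (Theorem 2).
- When it contains the quadratics, the number of exceptions is still bounded independently of $n$ (Theorem 3).

Section 2 sets up the model and states the communication bound. Section 3 states the disclosure bounds, Section 4 gives examples, and Section 5 concludes. Proofs are in the appendices.

## 2 Communication cost of exact distributed optimisation

Section 2.1 describes the instances and protocols, and Section 2.2 gives the lower bound. Section 2.3 discusses which algorithms are covered, and Section 2.4 relates the bound to earlier work.

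### 2.1 Model development

We call the cloud center party $0$ and agent $i$ party $i$. Let $\mathcal X$ be the product of the $\mathcal X_i$. The instances are perturbations of a public reference instance.

**Assumption 1:** *The sets $\mathcal X_i$ are compact and convex, and the $g_j$ are smooth and convex. The functions $f_i$ and $h$ are $C^\infty$, with positive definite Hessians on neighbourhoods of $\mathcal X_i$ and $\mathcal X$. The solution of (1) lies in the interior of $\mathcal X$ and satisfies every $g_j<0$.*

**Assumption 2:** *For $i\ge1$, $V_i$ is a finite-dimensional space of real-analytic functions on $\mathbb R^{p_i}$, and $V_0$ is such a space on $\mathbb R^p$. Each space contains the linear functions, and its members vanish at the origin. Party $i$ privately holds $a_i=(\theta_i,\omega_i)$, where $\theta_i\in V_i$ and the seed $\omega_i$ is a finite-dimensional vector. The objectives are $f_i+\theta_i$ and $h+\theta_0$. The input $a_i$ ranges over a nonempty open set $\mathcal A_i$, on which $\theta_i$ is so small that Assumption 1 persists.*

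On a neighbourhood of $\mathcal X$, these instances meet the conditions under which Xu et al. (2018) analyse PDFO. A lower bound for them applies to any algorithm for that class. The seed can represent a random mask, a secret step size or a secret starting point.

Write
$$N_i=\dim V_i,\qquad N=\sum_{i\ge1}N_i,\qquad \bar N=\max_{i\ge1}N_i,\qquad \bar p=\max_i p_i.$$
Let $\mathcal P_D$ be the space of polynomials on $\mathbb R^p$ of degree at most $D$ without constant term. Functions of $x_i$ are also regarded as functions of $x$, so their gradients lie in block $i$ of $\mathbb R^p$.

The solution $x^*(a)$ is a smooth function of the input $a=(a_0,\dots,a_n)$. Let $H\succ0$ be the Hessian of the total objective at $x^*$. Differentiating the stationarity condition along a curve of inputs gives

$$\dot x^*=-H^{-1}\sum_{i=0}^n\nabla\dot\theta_i(x^*).\tag{2}$$

A *protocol* is a finite or infinite sequence of real messages

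$$z_s=\varphi_s(a_{\pi(s)},z_1,\dots,z_{s-1}),\qquad s=1,2,\dots,\tag{3}$$

where $\pi(s)$ is the sender. The sequence is called the *transcript*. Every party hears every message, so broadcasting is free. Computation and memory are unrestricted.

**Assumption 3:** *The protocol is correct, meaning that two inputs with the same transcript have the same solution. It is also $C^k$-regular, where $k=1$ or $k=\infty$. This means that each $z_s$, as a function of $a$, is locally Lipschitz and is $C^k$ on an open set of full measure.*

Correctness holds whenever the cloud center can deduce $x^*$, and each agent can deduce $x_i^*$, from its own input and the transcript. Indeed, let $a$ and $a'$ share a transcript. By induction in (3), the mixed input $a''=(a_i,a'_{-i})$ shares it too. Agent $i$ cannot tell $a$ from $a''$, and the cloud center cannot tell $a''$ from $a'$. Hence $x_i^*(a)=x_i^*(a')$. In particular, an algorithm whose local estimates converge to the solution is correct.

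### 2.2 Lower bound analysis

Let $U_i(a)\subseteq V_i$ be the set of velocities $\dot\theta_i(0)$ of $C^1$ curves of inputs that start at $a$ and keep the whole transcript fixed. These are the directions in which the objective of party $i$ remains hidden.

**Lemma 1:** *Under Assumptions 1–3 there is an open dense set of inputs, called generic, on which each $U_i$ is a linear subspace of locally constant dimension. At a generic input, put $\lambda_i=N_i-\dim U_i$. Then party $i$ sends at least $\lambda_i$ messages. Moreover, $U_i=\{0\}$ if and only if, on some neighbourhood of that input, $\theta_i$ is a function of finitely many messages.*

The proof is in Appendix A. The number $\lambda_i$ counts the parameters that party $i$ discloses. We call party $i$ *exposed* when $U_i=\{0\}$.

**Theorem 1:** *Let Assumptions 1–3 hold with $k=1$. The following statements hold at every generic input.*

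*(a) If $V_0\supseteq V_1+\dots+V_n$, then*
$$\lambda_0+\lambda_1+\dots+\lambda_n\ge N+p.\tag{4}$$
*Hence the protocol transmits at least $N+p$ numbers, which is the cost of the naive approach.*

*(b) If $V_0\supseteq\mathcal P_D$ with $D\ge2$ and some agent is not exposed, then $\lambda_0\ge p+D-1$.*

Appendix B gives the proof. Its central claim is that no nonzero function can remain hidden both by the agents and by the cloud center. The leading Taylor term of such a function has a real eigenvector with respect to $H$. We show that no message can be the first to pin down the solution along that eigenvector, so the solution is never pinned down.

**Remark 1:** If only the cloud center has to learn $x^*$, the exact cost in part (a) is $N$. To see this, append the $p$ coordinates of $x^*$ to the transcript and apply (4). For all polynomial objectives of degree at most $d$, we have $N=\sum_i\big[\binom{p_i+d}{d}-1\big]$.

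### 2.3 Scope of the model

Suppose that all functions are polynomials and the $\mathcal X_i$ are semialgebraic. Each PDFO iterate then arises from the input through finitely many polynomial maps and projections onto convex semialgebraic sets. It is therefore locally Lipschitz and semialgebraic, and a semialgebraic function is $C^\infty$ outside a closed null set (Bochnak et al., 1998). The same holds for the ADMM-based algorithm as long as its subproblems are uniformly strongly convex. Both algorithms thus satisfy Assumption 3 whenever they converge.

The sets $\mathcal A_i$ may be arbitrarily small. A finite protocol with branches is therefore covered if it follows one smooth branch on some open set.

The model excludes quantised messages, an unending supply of fresh noise, and secret keys shared between agents. Theorem 1 also leaves room for an iterative method to reach moderate accuracy with far fewer than $N+p$ numbers. Exposure is local identifiability: it does not exclude distant inputs with the same transcript, and it says nothing about the numerical difficulty of reconstruction.

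### 2.4 Comparisons with existing works

Abelson (1980) bounds the number of messages by the rank of a matrix of mixed second derivatives. For a coordinate of $x^*$, every term of the mixed derivative in directions $u$ and $w$ contains $\nabla u(x^*)$ or $\nabla w(x^*)$ as a factor. That rank is therefore at most $2p$, however large $N$ is.

The closest result is that of Luo and Tsitsiklis (1991). It corresponds to Remark 1 with $n=p=1$ and polynomial objectives. Theorem 1 allows any dimension, any number of agents and any finite-dimensional analytic family. It also bounds the information disclosed by protocols that never terminate. Unlike the matrix bound of Luo and Tsitsiklis (1993), it places no restriction on the messages beyond regularity.

We borrow two standard tools. One is the product structure of the inputs that share a transcript (Yao, 1979). The other is the study of level sets of successive messages, as in the works just cited.

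## 3 Disclosure of local objective functions

Inequality (4) seems to allow the agents to keep their secrets if the cloud center discloses enough in return. Section 3.1 shows that for general coupling at most one agent can profit from this. Section 3.2 treats quadratic coupling.

### 3.1 General coupling functions

**Theorem 2:** *Let Assumptions 1–3 hold with $k=\infty$, and let $V_0\supseteq\mathcal P_{6\bar N+1}$. At every generic input, all agents except at most one are exposed.*

The proof is in Appendix C. If two agents keep secrets, we find a two-parameter family of solutions on which an additional equation holds identically. The protocol can only supply functions of one parameter to satisfy that equation, and a count of Taylor coefficients shows that they do not suffice. Such counts go back to Hilbert's discussion of superpositions (Hilbert, 1902).

**Remark 2:** The exception can occur. Let every party other than agent $i$ announce its coefficients, and let agent $i$ compute and announce $x^*$. Then $U_i=\{u\in V_i:\nabla u(x^*)=0\}$, which is nonzero if $N_i>p_i$. This is the naive approach with agent $i$ as the center.

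**Corollary 1:** *Under the assumptions of Theorem 2, a protocol that transmits fewer than $N+p+5\bar N$ numbers exposes every agent at every generic input.*

Indeed, if one agent is not exposed, the others send at least $N-\bar N$ numbers by Theorem 2. The cloud center sends at least $p+6\bar N$ by Theorem 1(b).

### 3.2 Quadratic coupling functions

The degree required in Theorem 2 is large. A weaker conclusion needs only quadratic perturbations of $h$ and first derivatives of the messages.

**Theorem 3:** *Let Assumptions 1–3 hold with $k=1$, and let $V_0\supseteq\mathcal P_2$. At every generic input, at most $\max\{1,4(\bar p-1)\}$ agents are not exposed.*

The proof is in Appendix D. For scalar agents it again leaves only one exception. Example 1 shows that the bound must grow with $\bar p$.

## 4 Examples

**Example 1 (several agents keep secrets).** Let the reference objectives be quadratic, and let each $V_i$, $0\le i\le n$, consist of all quadratics without constant term. Let $p_i=\bar p$ for all $i$, and suppose $n\ge\ell:=1+\lfloor\log_2\bar p\rfloor$. For $i\le\ell$, let $y_i$ denote the first $2^{\ell-i}$ coordinates of $x_i$.

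First, all coefficients are announced, except that each agent $i\le\ell$ withholds those of the monomials involving only $y_i$. Minimising over the remaining coordinates leaves
$$Q_1(y_1,\dots,y_\ell)+\sum_{i\le\ell}\chi_i(y_i),$$
where $Q_1$ is public and the $\chi_i$ are private.

Next, for $i=1,\dots,\ell$, agent $i$ minimises $Q_i+\chi_i$ over $y_i$. It announces the minimiser as an affine map $y_i=b_i+B_iy_{>i}$. The minimum value $Q_{i+1}(y_{>i})$ has gradient $\nabla_{y_{>i}}Q_i(b_i+B_iy_{>i},y_{>i})$, so it is public up to a constant. Back substitution gives $x^*$. The protocol is thus correct, and its messages are smooth.

The matrix $B_i$ has $2^{\ell-i}$ rows and $2^{\ell-i}-1$ columns. Choose $e\ne0$ with $e^\top B_i=0$, and add a small multiple of
$$\langle e,y_i-b_i\rangle^2-\langle e,b_i\rangle^2$$
to $\theta_i$. The gradient of this function vanishes on the image of the announced affine map, so no message changes. Hence none of the first $\ell$ agents is exposed.

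**Example 2 (definiteness is needed in Theorem 1).** Take two scalar agents, $f_1=f_2=0$ and $h=x_1x_2$, and seek a stationary point. Let $V_1$ be spanned by $x_1,\dots,x_1^d$, let $V_2$ be spanned by $x_2$, and let $V_0=V_1+V_2$. The Hessian is nonsingular but indefinite.

Agent 2 sends its coefficient, and the cloud center announces $x_1^*$. Agent 1 sends $\theta_1'(x_1^*)$, and the cloud center announces $x_2^*$. Four messages suffice, although $N+p=d+3$.

**Example 3 (the size of the bounds).** The benchmark of Xu et al. (2018) has eight planar agents whose objectives have degree at most four. For all such objectives, $N+p=8\cdot14+16=128$. This is less than the load of three ADMM or PDFO iterations, at 48 numbers each. On families of these dimensions that satisfy Theorem 3, every protocol covered by the theorem exposes at least four of the eight agents at each generic input.

## 5 Conclusions

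For exact algorithms with regular real messages, and under the stated conditions on the function spaces, uploading the local objectives is optimal in communication. With a sufficiently rich coupling function, no such algorithm can hide even one parameter for each of two agents on a generic input. The privacy of ADMM and PDFO therefore cannot be secured by redesigning their updates within this model.

Two questions remain open. For fully quadratic problems with many agents of dimension $\bar p$, we have only placed the largest number of unexposed agents between $1+\lfloor\log_2\bar p\rfloor$ and $\max\{1,4(\bar p-1)\}$. We also do not know the least degree that can replace $6\bar N+1$ in Theorem 2.

## Appendix A: Proof of Lemma 1

We repeatedly use the fact that a continuous matrix function has constant rank on some open subset of any given nonempty open set. Write $z_{\le s}=(z_1,\dots,z_s)$.

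*Step 1: product structure.* Define
$$M_{i,s}(a)=\{b\in\mathcal A_i:\ \varphi_t(b,z_{\le t-1}(a))=z_t(a)\text{ for all }t\le s\text{ with }\pi(t)=i\}.$$
By induction on $s$, the inputs that share $z_{\le s}$ with $a$ form the set $\prod_iM_{i,s}(a)$.

If $\pi(s+1)\ne i$, then $M_{i,s+1}=M_{i,s}$. If $\pi(s+1)=i$, then $z_{s+1}$ is determined by $a_i$ and $z_{\le s}$. In both cases, $M_{i,s+1}(a)$ depends only on $a_i$ and $z_{\le s}(a)$.

*Step 2: reduction to finitely many messages.* Fix a nonempty open set of inputs. Among all $S$, and all points of this set near which $z_{\le S}$ is $C^k$, choose a pair that maximises the rank of $dz_{\le S}$. The rank is then constant near the chosen point. The constant rank theorem gives coordinates $(\zeta,\eta)$, ranging over a box, in which $z_{\le S}$ is an injective function of $\zeta$ alone.

For $s>S$, maximality forces $\partial z_s/\partial\eta=0$ wherever $z_{\le s}$ is $C^k$, hence almost everywhere. Since $z_s$ is locally Lipschitz, it does not depend on $\eta$. In this chart, $z_{\le S}$ therefore determines the whole transcript.

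*Step 3: tangent spaces.* Pass to an open subset on which $dz_{\le s}$ has constant rank for every $s\le S$. The level sets of $z_{\le s}$ are then $C^k$ manifolds, and they are products by Step 1. Hence
$$\ker dz_{\le s}=\prod_iT_{i,s},$$
where $T_{i,s}(a)$ is the space of velocities at $a_i$ of $C^k$ curves in $M_{i,s}(a)$.

Let $U_{i,s}$ be the projection of $T_{i,s}$ onto $V_i$, and put
$$\Gamma_{i,s}=\{\nabla u(x^*):u\in U_{i,s}\}.$$
All these spaces decrease with $s$. Pass to a further open subset on which their dimensions are constant. They then depend continuously on $a$, and smoothly if $k=\infty$. The generic inputs are those that lie in an open set obtained in this way. They form an open dense set.

On such an open set, $U_i=U_{i,S}$ by Step 2. We record three properties for later use.

- **(P1)** The space $U_{i,s+1}(a)$ depends only on $a_i$ and $z_{\le s}(a)$. It equals $U_{i,s}(a)$ unless $\pi(s+1)=i$.
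- **(P2)** For any choice of $\gamma_i\in\Gamma_{i,s}$, there is a curve of inputs with $z_{\le s}$ constant and $\dot x^*(0)=H^{-1}\sum_i\gamma_i$. Each party with $\gamma_i=0$ can be kept fixed along it.
- **(P3)** $\Gamma_{0,0}=\mathbb R^p$, and $\Gamma_{i,0}$ is the whole of block $i$ for $i\ge1$. Moreover, $\Gamma_{i,S}=\{0\}$ for all $i$.

Property (P1) follows from Step 1, and (P2) follows from the product structure and (2). The first part of (P3) holds because each $V_i$ contains the linear functions. For the second part, correctness makes $x^*$ constant when $z_{\le S}$ is constant, and (P2) applies.

*Step 4: conclusions.* A message leaves $T_{i,s}$ unchanged unless party $i$ sends it, in which case the dimension drops by at most one. Party $i$ therefore sends at least $\operatorname{codim}T_{i,S}\ge\lambda_i$ messages.

If $U_i=\{0\}$, then $\theta_i$ has zero derivative along the level sets of $z_{\le S}$. In a constant rank chart it is thus a function of $z_{\le S}$. The converse is immediate from the definition of $U_i$. □

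## Appendix B: Proof of Theorem 1

Work in an open set as in Appendix A. Use the subscript $A$ for sums over the agents, so that $U_A=\sum_{i\ge1}U_i$, and likewise $U_{A,s}$ and $\Gamma_{A,s}$.

For a function $v$ in one of our spaces, let $\operatorname{ord}_xv$ be the least $r\ge1$ for which its Taylor expansion at $x$ has a nonzero term of degree $r$. This is finite for $v\ne0$, since $v$ is analytic and nonconstant. We regard each Taylor term as a homogeneous form in the displacement from $x$. By (P3), the elements of $U_A$ and $U_0$ have order at least two at $x^*$.

**Lemma 2:** *Let $v(a)\in U_A(a)$ and $w(a)\in U_0(a)$ be continuous near a generic input $\bar a$. Suppose that their orders at $x^*(a)$ are at least $r\ge2$ and $r'\ge2$ for all $a$ near $\bar a$. Let $F$ and $G$ be the Taylor terms of $v(\bar a)$ and $w(\bar a)$ at $x^*(\bar a)$, of degrees $r$ and $r'$. Then there is no $\xi\ne0$ for which both $\nabla F(\xi)$ and $\nabla G(\xi)$ are nonzero multiples of $H\xi$.*

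**Proof of Lemma 2:** Put $\bar x=x^*(\bar a)$. Spaces written without an argument are taken at $\bar a$. We first show that, for $s<S$,
$$H\xi\in\Gamma_{0,s}\ \Longrightarrow\ \nabla F(\xi)\in\Gamma_{A,s+1}.\tag{B1}$$

By (P2), there is a curve $a(t)$ that moves only the cloud center, keeps $z_{\le s}$ constant, and has $x(t):=x^*(a(t))=\bar x+t\xi+o(t)$. By (P1),
$$v_t:=v(a(t))\in U_{A,s+1}(a(t))=U_{A,s+1}(\bar a).$$
Therefore $\nabla v_t(\bar x)\in\Gamma_{A,s+1}$.

Now expand $v_t$ about $x(t)$, where its order is at least $r$. Its Taylor term $F_t$ of degree $r$ tends to $F$. The remainder is uniform because $v_t$ stays bounded in a finite-dimensional space. Thus
$$\nabla v_t(\bar x)=\nabla F_t(\bar x-x(t))+O(|t|^r)=(-t)^{r-1}\nabla F(\xi)+o(|t|^{r-1}).$$
Dividing by $(-t)^{r-1}$ and letting $t\to0$ proves (B1).

Moving the agents with the cloud center fixed gives, in the same way,
$$H\xi\in\Gamma_{A,s}\ \Longrightarrow\ \nabla G(\xi)\in\Gamma_{0,s+1}.\tag{B2}$$

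Suppose that $\xi$ is as in the statement. By (P3), $H\xi\in\Gamma_{A,0}\cap\Gamma_{0,0}$. By (B1), (B2) and induction, $H\xi\in\Gamma_{A,S}\cap\Gamma_{0,S}=\{0\}$. This is a contradiction. □

**Proof of Theorem 1:** The $\lambda_i$ are locally constant. We may therefore move to nearby inputs and shrink the open set as needed.

*Step 1: an eigenvector.* Let $v(a)\in U_A(a)$ be continuous and nowhere zero on an open set. Choose $\bar a$ in this set to minimise $\operatorname{ord}_{x^*(a)}v(a)$. Let $r$ be the minimum, and let $F\ne0$ be the corresponding Taylor term at $\bar a$.

Since $H\succ0$, the ellipsoid $\xi^\top H\xi=1$ is compact. Let $\xi$ maximise $|F|$ on it. The Lagrange condition and Euler's identity give
$$\nabla F(\xi)=rF(\xi)H\xi,\qquad F(\xi)\ne0.\tag{B3}$$

*Step 2: part (a).* Shrink the open set so that $U_A\cap U_0$ has constant dimension. If it is nonzero, it has a continuous nowhere zero local section $v$. Then (B3) contradicts Lemma 2 with $w=v$. Hence $U_A\cap U_0=\{0\}$.

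Both spaces lie in $\{v\in V_0:\nabla v(x^*)=0\}$, which has dimension $N_0-p$. The sum $V_1+\dots+V_n$ is direct, because its terms depend on different blocks and vanish at the origin. Therefore
$$\sum_{i=0}^n\lambda_i=N+N_0-\dim U_A-\dim U_0\ge N+p.$$

*Step 3: part (b).* Suppose that $U_A\ne\{0\}$ and $\lambda_0<p+D-1$. Let $U_0^{(j)}$ be the subspace of $U_0$ of elements of order at least $j$ at $x^*$. Shrink the open set so that these subspaces have constant dimension for $j\le D$. Apply Step 1 to a nowhere zero local section of $U_A$.

At $\bar a$, let $c_j$ be the codimension, among all forms of degree $j$, of the space of degree-$j$ Taylor terms of elements of $U_0^{(j)}$. Since $V_0\supseteq\mathcal P_D$, filtering $V_0$ by order gives
$$\lambda_0\ge c_1+\dots+c_D.$$
Here $c_1=p$ by (P3). Thus $c_{r'}=0$ for some $r'$ with $2\le r'\le D$.

We can therefore choose an element of $U_0^{(r')}$ with Taylor term $G=\langle H\xi,\cdot\rangle^{r'}$, and extend it to a continuous local section $w$ of $U_0^{(r')}$. Then $\nabla G(\xi)=r'H\xi$. Together with (B3), this contradicts Lemma 2. □

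## Appendix C: Proof of Theorem 2

We first show that a certain configuration occurs only for a null set of coupling functions.

**Lemma 3:** *Let $\Phi$ be a smooth function on an open set $\mathcal O\subseteq\mathbb R^p$. Let $Z$ be a space of smooth functions of dimension at most $\bar N$, and let $V_0\supseteq\mathcal P_{6\bar N+1}$. Call $\theta_0\in V_0$ exceptional if there are smooth curves $\alpha_\sigma\in V_1$, $\beta_\tau\in V_2$, $\psi_\sigma\in Z$ and a smooth map $X(\sigma,\tau)\in\mathcal O$ such that, near $(0,0)$,*
$$\nabla(\Phi+\theta_0+\alpha_\sigma+\beta_\tau)(X(\sigma,\tau))=0,\qquad\psi_\sigma(X(\sigma,\tau))=0,\tag{C1}$$
*and such that the following hold at $(0,0)$:*

- *the Hessian of $\Phi+\theta_0+\alpha_0+\beta_0$ at $X$ is nonsingular;*
- *$\nabla\psi_0(X)\ne0$;*
- *$\partial_\sigma X$ and $\partial_\tau X$ are linearly independent.*

*Then the exceptional $\theta_0$ form a null set in $V_0$.*

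**Proof of Lemma 3:** Put $R=6\bar N$.

*Step 1: a finite system of equations.* Consider tuples $(\theta_0,x,\alpha,\beta,\psi)$, where $x\in\mathcal O$ and the three curves are polynomials of degree at most $R$ in their parameters. Write $\Phi_{\sigma,\tau}=\Phi+\theta_0+\alpha_\sigma+\beta_\tau$. When $H=\nabla^2\Phi_{0,0}(x)$ is nonsingular, define $X$ near $(0,0)$ by
$$\nabla\Phi_{\sigma,\tau}(X(\sigma,\tau))=\nabla\Phi_{0,0}(x),\qquad X(0,0)=x.$$

Let $\mathcal N$ be the open set of tuples that satisfy the three listed conditions. Its dimension is at most $N_0+p+3\bar N(R+1)$.

Define a smooth map $E$ on $\mathcal N$. Its components are $\nabla\Phi_{0,0}(x)$ and the Taylor coefficients of $\psi_\sigma(X(\sigma,\tau))$ of total degrees $2,\dots,R$. It has
$$p+\tfrac12(R+1)(R+2)-3$$
components. Truncating the curves in (C1) at degree $R$ does not change these coefficients. Hence every exceptional $\theta_0$ lies in the projection of $E^{-1}(0)$ onto $V_0$.

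*Step 2: $E$ is a submersion.* We vary only $\theta_0$. Adding a linear function changes $\nabla\Phi_{0,0}(x)$ arbitrarily and leaves $X$ unchanged.

Next let $2\le r\le R$, and let $q$ be a form of degree $r+1$. Vary $\theta_0$ in the direction $q(\cdot-x)-q(-x)$, which belongs to $V_0$. This leaves $\nabla\Phi_{0,0}(x)$ unchanged. Put
$$\xi_1=\partial_\sigma X(0,0),\qquad \xi_2=\partial_\tau X(0,0),\qquad \eta=H^{-1}\nabla\psi_0(x)\ne0.$$
The first variation of $X$ is $-[\nabla^2\Phi_{\sigma,\tau}(X)]^{-1}\nabla q(X-x)$. The first variation of $\psi_\sigma(X)$ is therefore
$$-\langle\eta,\nabla q(\sigma\xi_1+\tau\xi_2)\rangle+O(|(\sigma,\tau)|^{r+1}).\tag{C2}$$

Differentiation along $\eta$ maps the forms of degree $r+1$ onto the forms of degree $r$. Restriction to the plane spanned by $\xi_1,\xi_2$ maps the latter onto the forms of degree $r$ in $(\sigma,\tau)$. By (C2), we can thus vary the coefficients of degree $r$ arbitrarily without changing those of lower degree. On these directions, $dE$ is block triangular with surjective diagonal blocks. Hence it is surjective.

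*Step 3: dimension count.* Since $\tfrac12(R+2)=3\bar N+1$, the manifold $E^{-1}(0)$ has dimension at most
$$N_0+3\bar N(R+1)-(3\bar N+1)(R+1)+3=N_0-6\bar N+2<N_0.$$
Its projection onto $V_0$ is therefore null. □

**Proof of Theorem 2:** Suppose that two agents are not exposed at a generic input. Then neither is exposed anywhere on an open set as in Appendix A.

*Step 1: ordering the agents.* For each agent $i$, let $s_i$ be the last index with $\Gamma_{i,s_i}\ne\{0\}$. By (P3), $0\le s_i<S$. By (P1), agent $i$ sends message $s_i+1$, so the $s_i$ are distinct. Label the two agents $1$ and $2$, with $s:=s_1<s_2$. Throughout the open set,
$$\Gamma_{1,s}\ne\{0\},\qquad\Gamma_{2,s}\ne\{0\},\qquad\Gamma_{1,s+1}=\{0\},\qquad U_{1,s+1}\supseteq U_1\ne\{0\}.\tag{C3}$$

Fix all components of the input except $\theta_0$. Let $\Phi=\sum_if_i+h+\sum_{i\ge3}\theta_i$ on the interior of $\mathcal X$. We show that every $\theta_0$ in an open set is exceptional for one of countably many spaces $Z$.

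*Step 2: a surface of solutions.* Given $\theta_0$, choose smooth curves $a_1(\sigma)\in M_{1,s}$ and $a_2(\tau)\in M_{2,s}$ through the current inputs. Let $\alpha_\sigma$ and $\beta_\tau$ be their objective components. By (C3), we can arrange that $\nabla\dot\alpha_0(x^*)$ and $\nabla\dot\beta_0(x^*)$ are nonzero.

Let $X(\sigma,\tau)$ be the solution when the two agents use these inputs. It satisfies the first equation of (C1), with a nonsingular Hessian. The two gradients lie in different blocks. By (2), $\partial_\sigma X$ and $\partial_\tau X$ are therefore independent for all small $(\sigma,\tau)$.

*Step 3: the additional equation.* The messages $z_{\le s}$ do not depend on $(\sigma,\tau)$. By (P1), $U_{1,s+1}$ does not depend on $\tau$. Choose a smooth nowhere zero curve $u_\sigma\in U_{1,s+1}$. By (C3),
$$\nabla u_\sigma(X(\sigma,\tau))=0$$
for all small $(\sigma,\tau)$.

Let $r\ge2$ be the minimum of $\operatorname{ord}_{X(\sigma,\tau)}u_\sigma$ over these parameters. Move the origin of $(\sigma,\tau)$ to a point that attains it, which does not change $\theta_0$. There is then a multi-index $\kappa$ with $|\kappa|=r-1$ such that $\psi_\sigma=\partial^\kappa u_\sigma$ vanishes at $X(\sigma,\tau)$ identically, while $\nabla\psi_0(X(0,0))\ne0$.

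Thus $\theta_0$ is exceptional for $Z=\partial^\kappa V_1$. There are countably many $\kappa$. By Lemma 3, an open subset of $V_0$ is covered by countably many null sets, which is impossible. □

## Appendix D: Proof of Theorem 3

Suppose that $\ell\ge2$ agents are not exposed on an open set as in Appendix A. Define $s_i$ as in Step 1 of the proof of Theorem 2, and label these agents so that $s_1<\dots<s_\ell$. Put $P=H^{-1}$, with blocks $P_{ij}$. Here we identify $\Gamma_{j,s}$ with a subspace of $\mathbb R^{p_j}$.

*Step 1: orthogonality relations.* Fix an input in the open set and an index $i<\ell$. Choose $0\ne u\in U_{i,s_i+1}$, and let $F$ be its leading Taylor term at $x_i^*$. Let
$$\xi\in L_i:=\sum_{i<j\le\ell}P_{ij}\Gamma_{j,s_i}.$$

By (P2), there is a curve of inputs that fixes $a_i$ and $z_{\le s_i}$ and gives $x_i^*$ the velocity $\xi$. By (P1), $u$ remains in $U_{i,s_i+1}$ along this curve. Since $\Gamma_{i,s_i+1}=\{0\}$, the gradient $\nabla u(x_i^*)$ vanishes along it. The leading term in the curve parameter gives $\nabla F(\xi)=0$.

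As $F\ne0$, the subspace $L_i$ is not all of $\mathbb R^{p_i}$. Choose a unit vector $e_i\perp L_i$. For $2\le j\le\ell$, choose a unit vector $\gamma_j\in\Gamma_{j,s_j}$. Since $\Gamma_{j,s_j}\subseteq\Gamma_{j,s_i}$ for $i<j$,
$$e_i^\top P_{ij}\gamma_j=0,\qquad1\le i<j\le\ell.\tag{D1}$$

*Step 2: dimension count.* For fixed unit vectors, the $\ell(\ell-1)/2$ equations (D1) are independent linear conditions on the symmetric matrix $P$, because they involve different blocks. The unit vectors have at most $2(\ell-1)(\bar p-1)$ degrees of freedom. The pairs consisting of such vectors and a matrix satisfying (D1) thus form a manifold of dimension at most
$$\frac{p(p+1)}2+2(\ell-1)(\bar p-1)-\frac{\ell(\ell-1)}2.$$
If $\ell>4(\bar p-1)$, this is less than $p(p+1)/2$. The matrices $P$ for which (D1) is solvable then form a null set.

Now add to $\theta_0$ an arbitrary small quadratic form centred at $x^*$, less its value at the origin. This is allowed because $V_0\supseteq\mathcal P_2$. It leaves $x^*$ unchanged and moves $H$, hence $P$, over an open set of symmetric matrices. Step 1 applies to each of these inputs, so (D1) is solvable on an open set. It follows that $\ell\le4(\bar p-1)$. □
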